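\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,booktabs,cite}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Id}{\mathds{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}

\begin{document}

\title{Distributed control of DC grids with uncertain lines:\\ the worst-case price of diverse motives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case welfare loss of an islanded Direct Current (DC) smart grid whose line conductances are known only up to a factor $\chi$. We use the linear model and the quadratic psycho-social-physical welfare problem of Cucuzzella et al., without inequality constraints, and measure the cost in excess of that of an ideal network. Firstly, we design a stabilizing distributed controller whose steady-state excess cost is, on every graph, at most $1+\theta\,(\chi-1)^2/(\chi+1)^2$ times the optimal one for the true lines. The constant $\theta$ does not depend on the network. If the control effort is not penalized, $\theta^2$ is the ratio between the largest and the smallest sum of a prosumer's capacity and flexibility coefficients. Secondly, we prove for every finite set of prosumer types that no smaller factor can be guaranteed on all grids by time-invariant controllers that measure only nodal quantities and come to rest, even if they are centralized and nonlinear and know all the loads. Thirdly, we show that the obstruction is caused by cycles. On a tree the optimum can be approached arbitrarily closely, whereas for identical prosumers the factor is tight on every graph with a cycle, in the worst case over loads, desired voltages and nominal lines.
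\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ocal} energy communities rely on households that share their generation and let automation reduce part of their demand. Households differ in how much of this they accept. Cucuzzella et al.\ \cite{source} brought these differences into the control of islanded DC grids. They assign to each prosumer a capacity coefficient and a flexibility coefficient, tune the latter from data on personal values, and weigh the resulting social welfare against voltage deviations. A later framework adds the dynamics of human behaviour \cite{feng}.

The primal-dual controller in \cite{source} contains the weighted Laplacian of the grid, and hence every line resistance. Ideal current sharing can be achieved without this information \cite{consensus}. The best compromise between sharing and voltage quality, however, depends on it, and resistances are rarely known exactly. We therefore ask: \emph{how much welfare must be given up when the lines are uncertain, and how does this depend on the prosumers' motives?}

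In the literature, steady-state optimization in closed loop is well developed \cite{zhao,lawrence,hauswirth}, and droop laws are known to be optimal for particular costs \cite{zhao,droop}. The closest results concern feedback optimization with an inexact sensitivity matrix. Robust stability tests are given in \cite{colombino}, and a regularized min-max design in \cite{chan}. In \cite{wang}, the sensitivity is replaced by its diagonal, and the distance to the optimizer is bounded under a weak-coupling condition, with an application to a DC grid. These works analyse particular controllers. To our knowledge, neither the best possible guarantee nor a lower bound valid for all controllers that come to rest has been given. Other schemes replace the model by persistent probing \cite{picallo,he}, and so do not come to rest.

We borrow several ideas. Competitive ratios were used for control with limited model information in \cite{langbort,farokhi}. It is a classical observation that a closed loop may fail to distinguish plants with different optimal controls \cite{borkar,polderman}; see \cite{liu} for a recent regret analysis. Wave variables \cite{schaft}, low-gain integral control \cite{davison} and switching through a list of candidates \cite{fu} are standard tools.

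Let $\delta=(\chi-1)/(\chi+1)$, where $\chi$ is the uncertainty factor of the lines, and let $\theta$ be the index of the prosumers defined in \eqref{eq:theta}. For the welfare problem without inequality constraints, and with nodal measurements, our contributions are the following:
\begin{itemize}
\item[(1)] We design an exponentially stabilizing distributed controller whose excess cost is within the factor $1+\theta\delta^2$ of the optimum on every grid, with no weak-coupling condition (Proposition~\ref{prop:upper}).
\item[(2)] For every finite set of prosumer types, we prove that no smaller factor holds on all grids for time-invariant controllers that come to rest (Proposition~\ref{prop:lower}). In particular, if nothing is known about the conductances, a static droop law is worst-case optimal in this class.
\item[(3)] We show that on trees the optimum can be attained up to any additive tolerance. For identical prosumers, we show that the factor is tight on every graph with a cycle, for suitable loads, desired voltages and nominal lines (Proposition~\ref{prop:cycles}).
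\end{itemize}

Section~\ref{sec:model} presents the grid and the information available to the controller. Section~\ref{sec:pf} states the objective and relates $\theta$ to the prosumers' motives. The controller is analysed in Section~\ref{sec:ctrl}, and the lower bounds are proved in Section~\ref{sec:limits}. Section~\ref{sec:scen} evaluates the factor in some scenarios, and Section~\ref{sec:concl} concludes.

{\bf Notation}. We write $\Id$ for the identity matrix and $\one$ for the vector of ones. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. For a positive vector $a$, we set $D_a=\diag(a)$ and $\|x\|_a^2=\sum_i a_ix_i^2$, and $1/a$ is taken entrywise. Symmetric matrices are compared in the semidefinite order.

\section{DC Smart Grid}
\label{sec:model}
Consider $n\ge2$ prosumers joined by $m$ resistive-inductive lines, which form a connected simple graph $\mathcal G$ with incidence matrix $\cB\in\R^{n\times m}$. As in \cite{source}, the generated currents $I_s$, line currents $I$ and voltages $V$ obey
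\begin{equation}\label{eq:plant}
L_s\dot I_s=-R_sI_s-V+u_s,\qquad
L\dot I=-RI-\cB^\top V,\qquad
C\dot V=I_s+\cB I-I_lu_l .
\end{equation}
The matrices $L_s,R_s,L,R,C,I_l$ are diagonal and positive definite. The inputs are the source voltages $u_s$ and the served fractions $u_l$ of the demands $I_{li}$. Let $g_\ell=1/R_\ell$ be the conductance of line $\ell$, let $\cL_g=\cB D_g\cB^\top$, and let $J=I_s-I_lu_l$ be the net injection. The steady states of \eqref{eq:plant} are the solutions to
\begin{equation}\label{eq:ss}
u_s=V+R_sI_s,\qquad I=-D_g\cB^\top V,\qquad J=\cL_gV .
\end{equation}

\begin{assumption}{\bf (Available information)}.\label{ass:info}
The controller measures $I_s$ and $V$, but not the line currents. It may use the graph, the loads and all the other parameters except $g$. About $g$ it knows a positive nominal value $\hat g$ and a factor $\chi\in[1,\infty]$ such that
\[
g\in\cU:=\{g\in(0,\infty)^m \mid \hat g_\ell/\chi\le g_\ell\le\chi\hat g_\ell\ \text{for all }\ell\}.
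\]
\end{assumption}

These are the measurements used in \cite{source}, and the assumption is in force throughout. We set $\delta=(\chi-1)/(\chi+1)$, with $\delta=1$ for $\chi=\infty$.

A \emph{time-invariant controller} is any causal time-invariant system from $(I_s,V)$ to $(u_s,u_l)$, in continuous time or periodically sampled, with an arbitrary state space. An \emph{equilibrium} is a constant solution of the closed loop.

\begin{lemma}{\bf (Invisible changes of the lines)}.\label{lem:invisible}
Consider a steady state for $g$ with voltage $V$, and let $g'$ satisfy $\cL_{g'}V=\cL_gV$. Changing only the line currents gives a steady state for $g'$. The same holds for equilibria under any time-invariant controller.
\end{lemma}
\begin{IEEEproof}
With $I=-D_{g'}\cB^\top V$, the equations \eqref{eq:ss} hold for $g'$. The signals entering and leaving the controller are unchanged.
\end{IEEEproof}

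\section{Problem Formulation}
\label{sec:pf}

\subsection{Welfare and excess cost}
Prosumer $i$ has a capacity coefficient $\pi_{ci}>0$, a flexibility coefficient $\pi_{ui}>0$ and a desired voltage $V_{di}>0$. We call $(\pi_{ci},\pi_{ui},R_{si})$ its \emph{type}. For fixed $\alpha,\gamma>0$ and $\beta\ge0$, the cost in \cite[Objective~1]{source} is
\begin{equation}\label{eq:F}
F=\frac\alpha2\sum_{i=1}^n\left(\frac{I_{si}^2}{\pi_{ci}}+\frac{I_{li}^2(1-u_{li})^2}{\pi_{ui}}\right)+\frac\beta2\|u_s\|^2+\frac\gamma2\|V-V_d\|^2 .
\end{equation}
We do not impose $\sum_i\pi_{ci}=1$, since this normalization can be absorbed in $\alpha$.

Part of this cost is incurred whatever the lines are. To isolate it, we minimize $F$ subject only to $u_s=V+R_sI_s$ and $\one^\top J=0$. We call the unique minimizer the \emph{ideal point} and mark it by $\circ$. With
\[
p_i=\alpha/\pi_{ci}+\beta R_{si}^2,\qquad q_i=\alpha/\pi_{ui},\qquad b_i=\beta R_{si},
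\]
it is characterized by $\one^\top J^\circ=0$ and
\begin{equation}\label{eq:ideal}
p_iI_{si}^\circ+b_iV_i^\circ=q_iI_{li}(1-u_{li}^\circ)=\lambda^\circ,\qquad
(\beta+\gamma)V_i^\circ+b_iI_{si}^\circ=\gamma V_{di},
\end{equation}
for a scalar multiplier $\lambda^\circ$ that does not depend on the lines. For $\beta=0$, this is the ideal current sharing of \cite[Lemma~1]{source} together with $V^\circ=V_d$.

\begin{remark}{\bf (Prescribing the ideal point)}.\label{rm:prescribe}
For given types, any positive $V^\circ$ and any $J^\circ$ with $\one^\top J^\circ=0$ arise from positive loads and desired voltages. Indeed, take $\lambda^\circ$ large, obtain $I_{si}^\circ$ and $V_{di}$ from \eqref{eq:ideal}, and set $I_{li}=I_{si}^\circ+\lambda^\circ/q_i-J_i^\circ$.
\end{remark}

The \emph{excess cost} of a steady state is $E=F-F^\circ\ge0$. Let $E^\ast(g)$ be its minimum over \eqref{eq:ss}, which is what a designer who knows $g$ can achieve.

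\begin{objective}{\bf (Welfare guarantee with factor $\rho\ge1$ and slack $\varepsilon\ge0$)}.\label{obj}
For every $g\in\cU$, every closed-loop solution converges to an equilibrium, and every equilibrium satisfies
\begin{equation}\label{eq:obj}
E\le\rho E^\ast(g)+\varepsilon .
\end{equation}
\end{objective}

Since $F^\circ\ge0$, \eqref{eq:obj} implies the same guarantee for $F$. Our lower bounds concern $E$.

\subsection{Wave variables}
Let $v=V-V^\circ$, $e=J-J^\circ$ and $\iota=I_s-I_s^\circ$. Define the following functions of the type of prosumer $i$:
\[
A_i=\beta+\gamma-\frac{b_i^2}{p_i+q_i},\qquad B_i=\frac{b_iq_i}{p_i+q_i},\qquad H_i=\frac{p_iq_i}{p_i+q_i},
\]
\[
y_i=\sqrt{A_i/H_i},\qquad \mu_i=\sqrt{A_iH_i}-B_i,\qquad \nu_i=\sqrt{A_iH_i}+B_i .
\]
With $Y=\diag(y)$, the wave variables are
\begin{equation}\label{eq:waves}
r=\tfrac12\big(Y^{1/2}v+Y^{-1/2}e\big),\qquad s=\tfrac12\big(Y^{1/2}v-Y^{-1/2}e\big).
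\end{equation}
The network is described by the symmetric matrices $K_g=Y^{-1/2}\cL_gY^{-1/2}$ and $S_g=2(\Id+K_g)^{-1}-\Id$, and by the vector
\begin{equation}\label{eq:dg}
d_g=(\Id+K_g)^{-1}Y^{-1/2}(J^\circ-\cL_gV^\circ).
\end{equation}

\begin{lemma}{\bf (Excess cost in wave variables)}.\label{lem:waves}
We have $0<\mu_i\le\nu_i$. The equation $J=\cL_gV$ is equivalent to $s=S_gr+d_g$, and every steady state satisfies
\begin{equation}\label{eq:E}
E=\|r\|_\nu^2+\|s\|_\mu^2+\frac12\sum_{i=1}^n(p_i+q_i)\left(\iota_i-\frac{q_ie_i-b_iv_i}{p_i+q_i}\right)^2 .
\end{equation}
Consequently, $E^\ast(g)=\min_r\big(\|r\|_\nu^2+\|S_gr+d_g\|_\mu^2\big)$.
\end{lemma}
\begin{IEEEproof}
A steady state satisfies the constraints that define the ideal point. Hence the first-order term of $F-F^\circ$ vanishes, and
\[
2E=\sum_i\big[p_i\iota_i^2+q_i(e_i-\iota_i)^2+2b_i\iota_iv_i+(\beta+\gamma)v_i^2\big].
\]
Each summand is positive definite, because $(\beta+\gamma)p_i>b_i^2$. Completing the square in $\iota_i$ leaves the positive definite form
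\[
A_iv_i^2+2B_iv_ie_i+H_ie_i^2=2\nu_ir_i^2+2\mu_is_i^2 .
\]
This proves \eqref{eq:E} and $\mu_i>0$, while $\mu_i\le\nu_i$ follows from $B_i\ge0$. The equation $J=\cL_gV$ reads $r-s=K_g(r+s)-(\Id+K_g)d_g$, that is, $s=S_gr+d_g$. Finally, $\iota$ is free for given $(V,J)$, so the last sum in \eqref{eq:E} can be made zero.
\end{IEEEproof}

\subsection{The role of the motives}
The prosumers enter our factor only through the index $\theta$, where
\begin{equation}\label{eq:theta}
\theta=\frac{\max_i\mu_i}{\min_i\nu_i},\qquad \rho^\ast=1+\theta\delta^2 .
\end{equation}
For $\beta=0$ we have $\mu_i=\nu_i=\sqrt{\alpha\gamma/(\pi_{ci}+\pi_{ui})}$, and therefore
\begin{equation}\label{eq:theta0}
\theta=\sqrt{\frac{\max_i(\pi_{ci}+\pi_{ui})}{\min_i(\pi_{ci}+\pi_{ui})}} .
\end{equation}
With equal capacities, a uniformly reluctant community and a uniformly willing one thus both have $\theta=1$. The index grows when the motives differ within a community.

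\section{Distributed Wave-Based Controller}
\label{sec:ctrl}
The controller has a local layer that assigns $r$ and a distributed layer that selects its value. Given a reference $z_i$, prosumer $i$ applies
\begin{subequations}\label{eq:local}
\begin{align}
u_{si}&=V_i^\circ+R_{si}I_{si}+\frac{2q_i\sqrt{y_i}\,z_i-(p_i+q_i)\iota_i}{q_iy_i+b_i},\\
I_{li}u_{li}&=I_{li}u_{li}^\circ+\frac{(p_iy_i-b_i)v_i-2p_i\sqrt{y_i}\,z_i}{p_i+q_i}.
\end{align}
\end{subequations}

\begin{proposition}{\bf (Local layer)}.\label{prop:local}
For every positive $g$ and constant $z$, system \eqref{eq:plant}, \eqref{eq:local} has a globally exponentially stable equilibrium. At this equilibrium, $r=z$, $s=Y^{1/2}v-z$ and $E=\|r\|_\nu^2+\|s\|_\mu^2$.
\end{proposition}
\begin{IEEEproof}
From $(\beta+\gamma)p_i>b_i^2$ we obtain
\[
p_i^2y_i^2=\frac{p_i}{q_i}\big[(\beta+\gamma)(p_i+q_i)-b_i^2\big]>p_i(\beta+\gamma)>b_i^2 .
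\]
Along the homogeneous part of the closed loop, the energy $\frac12(I_s^\top L_sI_s+I^\top LI+V^\top CV)$ therefore has the negative definite derivative
\[
-\sum_i\frac{p_i+q_i}{q_iy_i+b_i}I_{si}^2-I^\top RI-\sum_i\frac{p_iy_i-b_i}{p_i+q_i}V_i^2 .
\]
Hence the system matrix is Hurwitz. At the equilibrium, $(p_i+q_i)\iota_i=2q_i\sqrt{y_i}z_i-(q_iy_i+b_i)v_i$, and then $e_i=2\sqrt{y_i}z_i-y_iv_i$. Thus $r=z$, and the last sum in \eqref{eq:E} vanishes. The expression for $s$ follows from \eqref{eq:waves}.
\end{IEEEproof}

The design of the second layer rests on the following estimate. The ball that it provides is centred at a shrunken copy of the nominal matrix.

\begin{lemma}{\bf (A ball containing all the networks)}.\label{lem:ball}
Let $S_c=(1-\delta^2)S_{\hat g}$. Then $\|S_g-S_c\|\le\delta$ for all $g\in\cU$.
\end{lemma}
\begin{IEEEproof}
For $\chi=\infty$, this follows from $K_g\ge0$. Otherwise $K_{\hat g}/\chi\le K_g\le\chi K_{\hat g}$. Since inversion reverses the order,
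\[
S_-:=2(\Id+\chi K_{\hat g})^{-1}-\Id\ \le\ S_g\ \le\ 2(\Id+K_{\hat g}/\chi)^{-1}-\Id=:S_+ .
\]
On an eigenvector of $S_{\hat g}$ with eigenvalue $x\in(-1,1]$, the matrix $S_\pm$ has the eigenvalue
\[
\frac{x\pm\delta}{1\pm\delta x}=(1-\delta^2)x\pm\delta\mp\frac{\delta(1-\delta^2)x^2}{1\pm\delta x}.
\]
Hence $S_+\le S_c+\delta\Id$ and $S_-\ge S_c-\delta\Id$.
\end{IEEEproof}

Now let $\tau=(1-\delta^2)/\rho^\ast$ and $\kappa>0$, and generate $z$ by
\begin{subequations}\label{eq:outer}
\begin{align}
\dot\lambda&=-(\Id+K_{\hat g})\lambda+D_\mu(Y^{1/2}v-z),\\
\dot z&=-\kappa\big[D_\nu z+\tau\big(2\lambda-D_\mu(Y^{1/2}v-z)\big)\big].
\end{align}
\end{subequations}
Prosumer $i$ sends only $\lambda_i/\sqrt{y_i}$ to its neighbours in $\mathcal G$. Apart from local data, it needs the three scalars $\lambda^\circ$, $\tau$ and $\kappa$. The first main result follows.

\begin{proposition}{\bf (Stability and welfare guarantee)}.\label{prop:upper}
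For every grid there is $\kappa_0>0$ such that, for $0<\kappa<\kappa_0$ and all $g\in\cU$, the closed loop \eqref{eq:plant}, \eqref{eq:local}, \eqref{eq:outer} has a globally exponentially stable equilibrium, at which
\[
E\le(1+\theta\delta^2)\,E^\ast(g).
\]
Thus Objective~\ref{obj} is achieved with $\rho=\rho^\ast$ and $\varepsilon=0$.
\end{proposition}
\begin{IEEEproof}
\emph{Stability.} For constant $z$, the state $\xi=(I_s,I,V,\lambda)$ obeys a cascade of two exponentially stable systems. Let $\mathsf A_g$ be its Hurwitz matrix and $\xi_g(z)$ its equilibrium, which is affine in $z$. At $\xi=\xi_g(z)$, the bracket in \eqref{eq:outer} equals
\begin{equation}\label{eq:bracket}
D_\nu z+\frac1{\rho^\ast}S_cD_\mu s,\qquad s=S_gz+d_g .
\end{equation}
Its linear part is $G_g=D_\nu+S_cD_\mu S_g/\rho^\ast$. Write $S_g=S_c+(S_g-S_c)$ and complete the square. Lemma~\ref{lem:ball} then gives
\[
z^\top G_gz\ge\|z\|_\nu^2-\frac{\|(S_g-S_c)z\|_\mu^2}{4\rho^\ast}\ge\Big(1-\frac{\theta\delta^2}{4\rho^\ast}\Big)\|z\|_\nu^2\ge\frac34\|z\|_\nu^2 .
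\]
So \eqref{eq:bracket} has a unique zero $\bar z$. If $\chi=\infty$, then $\tau=0$ and $z$ decays autonomously, which gives stability for every $\kappa$. Otherwise $\cU$ is compact. Let $\zeta=\xi-\xi_g(z)$ and $\tilde z=z-\bar z$, and let $P_g$ solve $\mathsf A_g^\top P_g+P_g\mathsf A_g=-\Id$. We have $\dot z=-\kappa(G_g\tilde z+O(\|\zeta\|))$ and $\dot\zeta=\mathsf A_g\zeta+O(\|\dot z\|)$, uniformly on $\cU$. Thus there are $c_1,c_2>0$, independent of $g$ and $\kappa$, such that
\[
\frac{d}{dt}\big(\|\tilde z\|^2+\zeta^\top P_g\zeta\big)\le-\|\zeta\|^2-c_1\kappa\|\tilde z\|^2+c_2\kappa\big(\|\zeta\|^2+\|\zeta\|\|\tilde z\|\big).
\]
The right-hand side is negative definite for all small $\kappa$.

\emph{Welfare.} Let $(r,s)$ be the equilibrium waves and put $\psi=D_\mu s$. By \eqref{eq:bracket}, $\rho^\ast D_\nu r=-S_c\psi$. The optimal waves $(r',s')$ for $g$ satisfy $s'-S_gr'=d_g=s-S_gr$. By Young's inequality and the symmetry of $S_g$,
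\begin{align*}
\rho^\ast E^\ast(g)&=\rho^\ast\big(\|s'\|_\mu^2+\|r'\|_\nu^2\big)\\
&\ge2\psi^\top(s'-S_gr')-\frac1{\rho^\ast}\big(\|\psi\|_{1/\mu}^2+\|S_g\psi\|_{1/\nu}^2\big)\\
&=\Big(2-\frac1{\rho^\ast}\Big)\|s\|_\mu^2+\rho^\ast\|r\|_\nu^2-\frac1{\rho^\ast}\|S_g\psi+\rho^\ast D_\nu r\|_{1/\nu}^2 .
\end{align*}
The vector in the last term is $(S_g-S_c)\psi$. By Lemma~\ref{lem:ball},
\[
\|(S_g-S_c)\psi\|_{1/\nu}^2\le\frac{\delta^2\|\psi\|^2}{\min_i\nu_i}\le\theta\delta^2\|s\|_\mu^2=(\rho^\ast-1)\|s\|_\mu^2 .
\]
Therefore $\rho^\ast E^\ast(g)\ge\|s\|_\mu^2+\rho^\ast\|r\|_\nu^2\ge E$.
\end{IEEEproof}

\begin{remark}{\bf (From the exact optimum to droop)}.
For $\chi=1$ the controller attains the optimum. For $\chi=\infty$ we may set $z=0$ and omit \eqref{eq:outer}. What remains is the static droop law $e_i=-y_iv_i$ around the ideal point, with factor $1+\theta$. For $\beta=0$ its slope is $y_i=\sqrt{\gamma(\pi_{ci}+\pi_{ui})/\alpha}$, which grows with the square root of capacity plus flexibility.
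\end{remark}

\begin{remark}{\bf (Comparison with the nominal gradient)}.
Take two identical prosumers with equal desired voltages, $\beta=0$ and $A_i=H_i=1$. Feedback optimization over the voltages with the nominal sensitivity rests where $v+\cL_{\hat g}e=0$. With $a=2g$ and $\hat a=2\hat g$, this gives $E/E^\ast=(1+a^2)(1+\hat a^2)/(1+a\hat a)^2$ whenever $J^\circ\ne0$. For $a=1/\hat a=\sqrt\chi$ the ratio is $1/(1-\delta^2)$, which is unbounded in $\chi$. On the same grid, $\rho^\ast=1+\delta^2\le2$.
\end{remark}

\section{Limits of Performance}
\label{sec:limits}
We call a grid \emph{$\rho$-hard} if there is $\varepsilon>0$ with the following property: for every steady state of the nominal network $\hat g$, there is $g\in\cU$ such that
\begin{equation}\label{eq:hard}
\cL_gV=\cL_{\hat g}V\qquad\text{and}\qquad E>\rho E^\ast(g)+\varepsilon .
\end{equation}

\begin{lemma}{\bf (Consequences of hardness)}.\label{lem:hard}
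On a $\rho$-hard grid, with $\varepsilon$ as in \eqref{eq:hard}:
\begin{itemize}
\item[(a)] No time-invariant controller achieves Objective~\ref{obj} with factor $\rho$ and slack $\varepsilon$.
\item[(b)] Consider any deterministic causal controller, possibly time-varying and with a prescribed initial state, whose control signal is bounded and convergent when $g=\hat g$. There are an arbitrarily slow drift of the conductances from $\hat g$ to some $g\in\cU$, and an arbitrarily small measurement error tending to zero, under which the closed loop has a solution converging to a steady state with $E>\rho E^\ast(g)+\varepsilon$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
A controller achieving Objective~\ref{obj} has an equilibrium for $\hat g$. By Lemma~\ref{lem:invisible}, it has an equilibrium of the same cost for the network $g$ in \eqref{eq:hard}, which contradicts \eqref{eq:obj}. Part (b) is proved in the Appendix.
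\end{IEEEproof}

Part (b) shows that identifying the lines once, at start-up, does not remove the obstruction if the lines can drift.

For the constructions, fix $\chi>1$ and $1\le\rho<\rho^\ast$. Choose $\delta_0\in(0,\delta)$ such that $\rho_0:=1+\theta\delta_0^2>\rho$. For $|t|\le\delta_0$, put $\omega=(1-t)/(1+t)$. Then $\omega$ and $1/\omega$ lie in a compact subset of $(1/\chi,\chi)$, and $(1-\omega)/(1+\omega)=t$. For scalars $r,s$ and $\mu,\nu>0$, we will use the identity
\begin{equation}\label{eq:plane}
\min_{h\in\R}\big[\mu(s+th)^2+\nu(r+h)^2\big]=\frac{\mu(s-tr)^2}{1+t^2\mu/\nu}.
\end{equation}
It has the following consequence:
\begin{equation}\label{eq:choice}
\text{if }\mu/\nu=\theta,\text{ then \eqref{eq:plane} is at most }\mu s^2/\rho_0\text{ for some }|t|\le\delta_0 .
\end{equation}
Indeed, if $|s|\le\delta_0|r|$, choose $t$ with $s=tr$. Otherwise choose $|t|=\delta_0$ with $tsr\ge0$, so that $|s-tr|\le|s|$.

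\subsection{Tightness of the factor}
The extremal network is a Wheatstone bridge. One diagonal carries the type with the largest $\mu$, and the other carries the type with the smallest $\nu$. At the nominal value the bridge is balanced, and unbalancing it couples the two diagonals.

We begin with a reduced model on four nodes. Let nodes $1,3$ have a type that maximizes $\mu$, and nodes $2,4$ a type that minimizes $\nu$. Then
\begin{equation}\label{eq:order}
\theta=\mu_1/\nu_2,\qquad \nu_1\ge\max(\mu_1,\nu_2),\qquad \mu_2\le\nu_2 .
\end{equation}
Let $\Gamma_t$ be the Laplacian of the four-cycle with weight $1/(2\omega)$ on the lines $12,34$ and weight $\omega/2$ on the lines $23,41$. For $w,\eta\in\R^4$, let
\[
\Phi(w,\eta)=\sum_{j=1}^4\big(\nu_jr_j^2+\mu_js_j^2\big),\qquad r_j=\frac{w_j+\eta_j}2,\quad s_j=\frac{w_j-\eta_j}2 .
\]

\begin{lemma}{\bf (Unbalancing the bridge)}.\label{lem:bridge}
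Let $w\in\R^4$ and $\eta=(1,0,-1,0)^\top+\Gamma_0w$. Then $\Phi(w,\eta)\ge\mu_1/2$, and there are $|t|\le\delta_0$ and $h\in\R^4$ such that
\[
\Phi(w+h,\eta+\Gamma_th)\le\Phi(w,\eta)/\rho_0 .
\]
\end{lemma}
\begin{IEEEproof}
The half-turn $j\mapsto j+2$ preserves $\Phi$ and commutes with $\Gamma_t$. Hence $\Phi$ is the sum of its values on the odd and the even parts of its arguments. We treat the two parts separately, with a common $t$. In each part it suffices to count nodes $1$ and $2$.

\emph{Odd part.} On odd vectors, $\Gamma_t$ multiplies $h_1+h_2$ by $\omega$ and $h_1-h_2$ by $1/\omega$. In particular $\Gamma_0$ is the identity there, so $s_1=-1/2$ and $s_2=0$. This gives $\Phi\ge\mu_1/2$. The increments $(h,\Gamma_th)$ change $r_1,r_2$ by arbitrary amounts $\Delta r_1,\Delta r_2$, and they change $s_1,s_2$ by
\[
\Delta s_1=t\,\Delta r_2,\qquad \Delta s_2=t\,\Delta r_1 .
\]
Choose $t$ by applying \eqref{eq:choice} to the pair $(s_1,r_2)$. The cost of this pair drops to at most $\mu_1s_1^2/\rho_0$. By \eqref{eq:plane} and \eqref{eq:order}, the cost of the pair $(s_2,r_1)$ drops to
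\[
\frac{t^2\mu_2}{\nu_1+t^2\mu_2}\,\nu_1r_1^2\le\frac{\nu_1r_1^2}{1+\theta}\le\frac{\nu_1r_1^2}{\rho_0}.
\]

\emph{Even part.} On even vectors, $(\Gamma_th)_1=-(\Gamma_th)_2=\sigma(h_1-h_2)$, where $\sigma=(\omega+1/\omega)/2\ge1$. Thus $\eta_1=-\eta_2=a$, where $a=w_1-w_2$. It follows that $r_1-r_2=3a/2$ and $r_1-s_1=a$. Put $c=\max(\mu_1-\nu_2,0)$. By \eqref{eq:order}, the cost of nodes $1,2$ is at least
\[
\nu_2(r_1^2+r_2^2)+c(r_1^2+s_1^2)\ge\Big(\frac98\nu_2+\frac c2\Big)a^2\ge\frac{1+\theta}2\,\nu_2a^2 .
\]
Take $h_1=-w_1$ and $h_2=-w_1+a/\sigma$. The new currents and the new $w_1$ are zero, and the new $w_2$ equals $-a(1-1/\sigma)$. The new cost is at most $(\nu_2+\mu_2)a^2/4\le\nu_2a^2/2$. So this part also drops by a factor of at least $1+\theta\ge\rho_0$.
\end{IEEEproof}

It remains to realize the reduced model by a grid, and to make the unbalancing invisible at every node. This yields the second main result.

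\begin{proposition}{\bf (The factor $\rho^\ast$ is optimal)}.\label{prop:lower}
Fix $\chi\in(1,\infty]$ and a finite set of types, and compute $\theta$ over this set. For every $1\le\rho<1+\theta\delta^2$ there is a $\rho$-hard grid whose prosumers have these types. If $\beta=0$, all its desired voltages can be taken equal.
\end{proposition}
\begin{IEEEproof}
Let $k$ be a large integer, $N=k^5$ and $M=k^2$. All the estimates below are for $k\to\infty$ and are uniform over the steady states considered.

\emph{Step 1: the grid.} Take four stars with centres $j=1,\dots,4$. Star $j$ consists of $n_j=\lceil N/y_j\rceil$ prosumers, all with the type of node $j$ in Lemma~\ref{lem:bridge}, and its lines have nominal conductance $2^k$. Join the centres in a four-cycle by lines of nominal conductance $N/2$. Add a prosumer $0$ of any of the types, joined to each centre by a \emph{spoke} of nominal conductance $N/k$.

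Let $\bar v$ equal $M$ at prosumer $0$ and zero elsewhere. Let $\bar e$ equal $N/n_1$ on star $1$, $-N/n_1$ on star $3$, and zero elsewhere. By Remark~\ref{rm:prescribe}, we can choose the data so that $V^\circ$ is a multiple of $\one$ and $J^\circ=\cL_{\hat g}\bar v-\bar e$. The nominal steady states then satisfy
\begin{equation}\label{eq:wheel}
e=\bar e+\cL_{\hat g}(v-\bar v).
\end{equation}
Taking $v=\bar v$ shows that $E^\ast(\hat g)=O(N)$.

\emph{Step 2: reduction to the bridge.} We prove \eqref{eq:hard} with $\varepsilon=1$. If $E>\rho E^\ast(\hat g)+1$, take $g=\hat g$. Otherwise $\|v\|$ and $\|e\|$ are $O(\sqrt N)$. By \eqref{eq:wheel}, the voltage of each leaf differs from that of its centre by $O(2^{-k}\sqrt N)$. Since each star has order $N$ nodes, $w=(v_1,\dots,v_4)^\top$ is $O(1)$. The equation $e_0=(N/k)\sum_j(v_0-M-w_j)$ then gives $v_0=M+O(1)$.

Summing \eqref{eq:wheel} over star $j$ shows that its total $e$ is $N(\eta_j+O(1/k))$, with $\eta$ as in Lemma~\ref{lem:bridge}. We have $n_jy_j=N+O(1)$, so \eqref{eq:E} and Jensen's inequality on each star give
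\begin{equation}\label{eq:Elow}
E\ge N\big(\Phi(w,\eta)-o(1)\big).
\end{equation}

\emph{Step 3: an invisible change.} Take $t$ and $h$ from Lemma~\ref{lem:bridge}. Since $\Phi$ is positive definite, $h=O(1)$. Change the four-cycle so that its Laplacian is $N\Gamma_t$. At the given voltages, this adds the injections $f=N(\Gamma_t-\Gamma_0)w$ at the centres, where $\one^\top f=0$ and $f=O(N)$. Now add $f_j/(v_0-w_j)$ to the conductance of spoke $j$. This cancels $f_j$ at centre $j$, and it changes the injection at prosumer $0$ by $\one^\top f=0$. The resulting network $g$ therefore satisfies $\cL_gV=\cL_{\hat g}V$. Each spoke has changed by $O(N/k^2)$, which is a fraction $O(1/k)$ of its nominal value. Hence $g\in\cU$ for large $k$.

\emph{Step 4: a better steady state for $g$.} Raise all the voltages in star $j$ by $h_j$. Shift the voltage of prosumer $0$ so that $e_0=0$; this shift is $O(1)$. The total $e$ of star $j$ becomes $N\big((\eta+\Gamma_th)_j+O(1/k)\big)$. Spread this total evenly over the star, by changing the voltages of the leaves by $O(2^{-k}\sqrt N)$. This does not affect any node outside the star. Finally, choose $\iota$ so that the last sum in \eqref{eq:E} vanishes. Prosumer $0$ contributes $O(M^2)=o(N)$ to the cost, and so
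\[
E^\ast(g)\le N\big(\Phi(w+h,\eta+\Gamma_th)+o(1)\big)\le N\big(\Phi(w,\eta)/\rho_0+o(1)\big).
\]
Together with \eqref{eq:Elow}, this gives $E-\rho E^\ast(g)\ge N\big[(1-\rho/\rho_0)\mu_1/2-o(1)\big]$, which exceeds $1$ for large $k$.
\end{IEEEproof}

\begin{remark}{\bf (Nature of the hard grids)}.
Multiplying $J^\circ$ by a positive constant scales $v$ and $e$ by that constant and preserves hardness, so large voltage deviations are not needed. The construction does use many prosumers and widely different nominal conductances. On a particular grid, a factor below $\rho^\ast$ may be achievable.
\end{remark}

\subsection{Radial and meshed grids}
In Lemma~\ref{lem:invisible}, the line currents change by a circulation. The next result shows that a cycle is needed for hardness, and that for identical prosumers any cycle suffices.

\begin{proposition}{\bf (The role of cycles)}.\label{prop:cycles}
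\begin{itemize}
\item[(a)] Let $\mathcal G$ be a tree. For any types, data and $\chi$, and any $\varepsilon>0$, some time-invariant controller achieves Objective~\ref{obj} with factor $1$ and slack $\varepsilon$.
\item[(b)] Let $\mathcal G$ contain a cycle, let $\chi>1$, and let all the prosumers have the same type. For every $1\le\rho<1+\theta\delta^2$ there are loads, desired voltages and nominal conductances that make the grid $\rho$-hard.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) A uniform voltage with $J=0$ is a steady state for every $g$. Hence $E^\ast(g)$ is bounded by a known constant, and the optimal $r$ lies in a known open ball. Let $z^1,z^2,\dots$ list the rational points of this ball, each infinitely often. On a tree, $\cB$ has full column rank. When all the voltage drops are nonzero, we can thus form from the measurements
\[
\tilde g=\diag(\cB^\top V)^{-1}(\cB^\top\cB)^{-1}\cB^\top J ,
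\]
and $\tilde g=g$ at a steady state. We say that a measurement \emph{passes test $j$} if all the voltage drops exceed $1/j$ in modulus, $\tilde g$ is positive, and $\|r\|_\nu^2+\|s\|_\mu^2<E^\ast(\tilde g)+\varepsilon$. By Lemma~\ref{lem:waves}, $E^\ast$ is continuous, so these conditions are open.

The controller stores an index $j$ and a nonnegative integer timer, and applies \eqref{eq:local} with $z=z^j$. At each integer time it decreases the timer by one if the timer is positive. If the timer is zero and test $j$ fails, it increases $j$ by one and sets the timer to $j$.

Fix $g$. The steady-state voltage is an affine bijective function of $z$, because $Y^{1/2}v=(\Id+S_g)z+d_g$. Hence some rational $z^\dagger$ in the ball gives nonzero drops and $E<E^\ast(g)+\varepsilon$. A fixed neighbourhood of this steady state passes test $j$ for all large $j$. Every solution is bounded, by Proposition~\ref{prop:local} and the boundedness of $z$. Therefore, if the controller switches to a sufficiently large $j$ with $z^j=z^\dagger$, the state stays in that neighbourhood from the moment the timer expires. So $j$ is eventually constant, and the solution converges to an equilibrium.

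From then on, the final test is passed at all sufficiently late integer times. The limiting drops are at least $1/j$ in modulus, so $\tilde g\to g$. In the limit we obtain $E\le E^\ast(g)+\varepsilon$. This applies to every solution, including the constant ones.

(b) Write $y,\mu,\nu$ for the common coefficients. Let $o$ be a node of a cycle, let $i^+,i^-$ be its neighbours on the cycle, and let $P$ be the rest of the cycle, seen as a path from $i^+$ to $i^-$. Let $\mathcal A$ be the component of $\mathcal G-o$ that contains $P$. The complement of $\mathcal A$ is also connected, since all the other components attach to $o$. Let $\phi$ be a unit vector with $\one^\top\phi=0$ that is constant on each of these two parts.

Let $k$ be large. Give nominal conductance $k$ to the lines inside the parts. Give the lines $oi^\pm$ the nominal conductance $g_0$ defined by $2g_0(\phi_o-\phi_{i^+})^2=y$, and give $1/k$ to any other line between the parts. Choose a positive $V^\circ$, independent of $k$, that decreases strictly along $P$ and has $V_o^\circ=(V_{i^+}^\circ+V_{i^-}^\circ)/2$. Finally, set
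\[
J^\circ=\cL_{\hat g}V^\circ+\sqrt y\,(\Id+K_{\hat g})\phi/k .
\]
This vector has zero sum, so Remark~\ref{rm:prescribe} applies. By \eqref{eq:dg}, $d_{\hat g}=\phi/k$, and hence $E^\ast(\hat g)\le\mu/k^2$.

Consider a nominal steady state. If $E>\rho E^\ast(\hat g)+k^{-2}$, take $g=\hat g$. Otherwise $r$, $s$ and $v$ are $O(1/k)$. The voltage drops along $P$ and along the path $i^+,o,i^-$ are then positive and bounded away from zero. Choose $t$ by applying \eqref{eq:choice} to the pair $(1/k,\phi^\top r)$, and let $f=(\omega-1)g_0(V_{i^+}-V_o)$. To the conductance of each line $oi^\pm$ add $f$ divided by its drop. From the conductance of each line of $P$ subtract $f$ divided by its drop. This adds a circulation, so the resulting $g$ satisfies $\cL_gV=\cL_{\hat g}V$. The lines $oi^\pm$ now have conductance $\omega g_0+O(1/k)$, and those of $P$ have $k+O(1)$. Thus $g\in\cU$ for large $k$.

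Let $\Pi$ be the orthogonal projection onto $\{\one,\phi\}^\perp$. The lines inside the parts contribute to $K_g$ a matrix that annihilates $\one$ and $\phi$ and is at least $ck\Pi$, for some $c>0$. The other lines contribute a bounded positive semidefinite matrix. Moreover, $K_g\one=0$ and $\phi^\top K_g\phi=\omega+O(1/k)$. Block inversion of $\Id+K_g$ gives
\[
S_g=\frac1n\one\one^\top+t\phi\phi^\top-\Pi+O(1/k),
\]
and the same formula holds for $S_{\hat g}$ with $t=0$. The waves $(r,s)$ belong to a steady state of both networks, so
\[
d_g=d_{\hat g}-(S_g-S_{\hat g})r=(1/k-t\phi^\top r)\phi+O(k^{-2}).
\]
Restricting the minimum in Lemma~\ref{lem:waves} to multiples of $\phi$, we obtain from \eqref{eq:choice} that $E^\ast(g)\le\mu k^{-2}/\rho_0+O(k^{-3})$. On the other hand, $E\ge\mu(\phi^\top s)^2=\mu k^{-2}+O(k^{-3})$. Since $\rho<\rho_0$, property \eqref{eq:hard} holds for large $k$, with $\varepsilon$ a small multiple of $k^{-2}$.
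\end{IEEEproof}

The controller in part (a) is centralized and slow. Its purpose is to show that on a tree the nodal measurements contain enough information.

\section{Illustrative Scenarios}
\label{sec:scen}
We now evaluate $\rho^\ast$ for $\beta=0$; no simulation is involved. The case study in \cite{source} draws the line resistances from $[50,100]$~m$\Omega$. A designer who knows only this interval can take its geometric mean as the nominal value. This gives $\chi=\sqrt2$ and $\delta^2=(3-2\sqrt2)^2\approx0.0294$.

{\bf Scenario 1}. All the prosumers have the same capacity and the same motives, so that $\theta=1$.

{\bf Scenario 2}. The capacities are equal and the motives vary. On its own, prosumer $i$ would curtail the fraction $\pi_{ui}/(\pi_{ci}+\pi_{ui})$ of its demand. If this is at most one half, the technical limit estimated in \cite{source}, then \eqref{eq:theta0} gives $\theta\le\sqrt2$.

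{\bf Scenario 3}. Small, reluctant households share the grid with large, willing ones, and $\pi_{ci}+\pi_{ui}$ varies by a factor of $25$. Then $\theta=5$.

\begin{table}[h]
\centering
\caption{Guaranteed factor, rounded upwards}\label{tab}
\begin{tabular}{lccc}
\toprule
Knowledge of the lines & Scenario 1 & Scenario 2 & Scenario 3\\
\midrule
$R_\ell\in[50,100]$ m$\Omega$ & $1.030$ & $1.042$ & $1.148$\\
none ($\chi=\infty$) & $2$ & $2.415$ & $6$\\
\bottomrule
\end{tabular}
\end{table}

As Table~\ref{tab} shows, in Scenario~2 exact knowledge of every line could lower the excess cost by no more than about $4\%$, whatever the size and the topology of the grid. In Scenario~3, even a rough estimate of the lines improves the guarantee substantially.

\section{Conclusions and Future Research}
\label{sec:concl}
For the welfare problem of \cite{source} without inequality constraints, the best worst-case factor for the excess cost, among time-invariant controllers that use nodal measurements and come to rest, is exactly $1+\theta\delta^2$. The relative loss is thus the product of a social term, which reflects the differences between the prosumers, and a physical term, which reflects the uncertainty of the lines. A linear distributed controller attains this factor. To guarantee a smaller one on all meshed grids, one must leave this class of controllers, for instance by measuring line currents or by probing.

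We have not treated hard voltage bands or bounds on the load inputs, and the proposed controller does not enforce them. Its convergence rate is also not claimed to be uniform over grids. The best factor under such constraints remains open, as does the best factor on a prescribed meshed graph with prosumers of different types.

\appendix[Proof of Lemma~\ref{lem:hard}(b)]
Let $x=(I_s,I,V)$, and let the conductances vary with time in a compact set of positive vectors. Consider
\[
W=\tfrac12\big(I_s^\top L_sI_s+I^\top LI+V^\top CV\big)+c\,I_s^\top L_sCV .
\]
Along \eqref{eq:plant} with zero input,
\[
\dot W=-I_s^\top R_sI_s-I^\top RI-cV^\top CV+c\big[I_s^\top L_s(I_s+\cB I)-I_s^\top R_sCV\big].
\]
For small $c>0$, $W$ is positive definite and $\dot W$ is uniformly negative definite. The unforced plant is therefore uniformly exponentially stable.

Run the controller on the nominal network with exact measurements. Its control signal $u(t)$ tends to some $\bar u$, so the plant tends to a nominal steady state $(\bar I_s,\bar I,\bar V)$. Let $g$ be given by \eqref{eq:hard} for this steady state. Let $g(t)$ equal $\hat g$ until time $T$, move linearly to $g$ during $[T,2T]$, and then stay there. The set $\cU$ is convex and $\cL_g$ is linear in $g$. Hence $g(t)\in\cU$, and
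\[
\bar x(t)=\big(\bar I_s,\,-D_{g(t)}\cB^\top\bar V,\,\bar V\big)
\]
is, for each $t$, a steady state for $g(t)$ and $\bar u$.

Apply the same signal $u(t)$ to the drifting plant. Its state $x(t)$ agrees with the nominal run until time $T$. Afterwards, $x-\bar x$ obeys the unforced dynamics with an additive term of size $O(\|u(t)-\bar u\|+\|\dot g(t)\|)$. Thus $x(t)-\bar x(t)\to0$ as $t\to\infty$, and $\sup_{t\ge T}\|x(t)-\bar x(t)\|\to0$ as $T\to\infty$.

Define the measurement error as the value of $(I_s,V)$ in the nominal run minus its value in the drifting run. This error tends to zero, and both the error and $\dot g$ are arbitrarily small for large $T$. The controller receives exactly the nominal measurements and therefore produces $u(t)$. The drifting run is thus a closed-loop solution, and its limit satisfies \eqref{eq:hard}.

\end{document}
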